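# Long-Term Memory in Polynomial Time for Fairness-Aware Online Meta-Learning in Recurring Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly adaptive regret treats each change of environment as a new problem. For exp-concave losses in dimension $d$, it charges order $d\log T$ per change, even if the environment has been seen many times. Classical long-term-memory methods avoid this charge, but run on a grid of the domain they take exponential time.

This paper gives a polynomial-time solution for stochastic environments. There are $m$ unknown distributions, visited in an arbitrary order that is fixed in advance. Changes are not announced, each visit lasts at least $\tau$ rounds, and each round supplies two independent samples. For bounded exp-concave losses, the expected regret is $O((T/\tau)\log T)$ plus a polynomial one-time term that does not depend on $T$. No separation or conditioning assumption is needed. For bounded convex losses with a fixed number of environment-specific fairness constraints and a strictly fair default model, we obtain dimension-free window bounds on the violation and, once an environment is memorized, on the regret.

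Both results follow from one theorem about unlabeled mixtures of tasks. For exp-concave losses, polynomially many tasks of size $2N$ yield a list that contains a model of excess risk $O(\log(e/p)/N)$ for each environment of frequency at least $p$.

**Keywords:** fairness, online meta-learning, recurring environments, long-term memory

## 1 Introduction

Environments often come back. A lender meets the same seasons and the same regional markets again and again, and each calls for its own accurate and fair model. Zhao et al. [1] study fairness-aware online meta-learning under environmental change, and their MovieLens experiment ends by returning to its first environment. Their performance measure, however, is a form of strongly adaptive regret, which compares the learner with a fresh start on each window. It does not ask the learner to do better on a return than on a first visit.

Doing better is statistically possible. Mixing past posteriors [7], run on a grid of the domain, pays for the dimension once per environment, but it takes time exponential in $d$. The difficulty is computational. One visit may contain far fewer than $d$ samples, so data from many visits must be pooled. Deciding which visits belong together seems to require the very models that we want to learn.

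This paper shows that the models can be found without grouping the visits. The learner reads a block of data one sample at a time and summarizes what it has read in a short feature vector. Two independent samples per round, such as a support set and a query set, let it compress this vector at each step with almost no loss. If its predictions are poor for some environment, the features become better at detecting that environment, by a multiplicative factor. Detection quality cannot exceed the inverse frequency of the environment, so the predictions cannot stay poor for long.

The main contributions are as follows.

- **Learning every environment from short tasks (Theorem 1).** Under a moment condition that covers exp-concave and general convex losses, a polynomial-time algorithm outputs a list with a good model for each frequent environment. The required task size is logarithmic in the inverse frequency and independent of $d$.
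- **Online long-term memory (Theorem 2).** For bounded exp-concave losses and stochastic visits of length $\Theta(\tau)$, the cost per change is $O(\log T)$, after a polynomial one-time cost. Any existing strongly adaptive guarantee is kept, up to an additive logarithm. A cost of $\Omega(\log m)$ per change is unavoidable.
- **Environment-specific fairness (Theorem 3).** With a fixed number of convex constraints and a strictly fair default model, a window of length $n\le\tau$ has violation $O(\sqrt{n\log T})$. If its environments have been memorized, the regret has the same order, divided by the fairness margin.

The polynomials have high degree, so the contribution is theoretical. Section 2 reviews earlier work and Section 3 gives the setting. Section 4 describes the algorithms, Section 5 proves the guarantees, and Section 6 concludes.

## 2 Related Work

**Changing environments in online learning.** Adaptive regret [4] and strongly adaptive regret [5, 6] control every window. For exp-concave losses the bound is $O(d\log T)$ per window. Online meta-learning was formulated in [3] and combined with fairness constraints and strong adaptivity in [1, 2]. None of these bounds improves when an environment recurs.

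**Long-term memory.** Bousquet and Warmuth [7] showed how to track a small pool within a finite set of experts. Extensions cover bandits [8] and multitask learning [9]. Assos, Brahmbhatt and Hazan [10] recently studied the tracking question in online convex optimization. These works allow adversarial losses. This paper assumes stochastic environments and concentrates on running time.

**Meta-learning from small tasks.** For mixtures of $m$ linear regressions, the polynomial-time method of Kong et al. [11] needs some tasks with about $\sqrt m$ samples. Sum-of-squares methods use smaller tasks, but their cost is superpolynomial at logarithmic task size [12, 14]. Jain et al. [13] allow different covariate distributions under moment and conditioning assumptions. Several of these works recover the parameters to high accuracy, which Theorem 1 does not. To my knowledge, Theorem 1 is the first polynomial-time guarantee at logarithmic task size for general exp-concave or convex losses.

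**Sources of the techniques.** Alternating tensor products with low-rank projections is the idea behind the implicit moment method of Liu and Li [15], developed further by Diakonikolas and Kane [16]. Finding the span of the component means from two views is standard [17]. Our predictor is a multi-group learner in the spirit of multicalibration [18], built from Blackwell's argument [19] and the constraint reduction of Cutkosky and Orabona [20]. The new step is to feed this predictor back into whitened features, and to show that prediction error forces a bounded potential to grow. The potential is an inverse Christoffel function.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_+$ for the positive part of a symmetric matrix. The domain $\Theta\subset\mathbb R^d$ is compact and convex. After rescaling, it lies in the unit ball.

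Running times count real arithmetic. We treat the following as polynomial-time operations: eigendecomposition, linear programming, evaluating losses and their local models, and minimizing $b\|\theta\|^2/2+\langle v,\theta\rangle$ over $\Theta$ for $b\ge0$.

| Notation | Description |
|---|---|
| $m,\ \tau,\ T$ | Number of environments, minimum visit length, horizon |
| $P_\ell,\ \mathbb E_\ell$ | Sample distribution of environment $\ell$ and its expectation |
| $f(\theta;z),\ F_\ell(\theta)$ | Loss on sample $z$, and the continuous risk $\mathbb E_\ell f(\theta;z)$ |
| $c_i(\theta;z),\ C_{\ell,i}(\theta)$ | Fairness function $i\in[q]$ and its mean |
| $u_\ell,\ \mathcal E_\ell(\theta)$ | Best model for $\ell$, and the excess risk $F_\ell(\theta)-F_\ell(u_\ell)$ |

### 3.2 Constraints for Group Fairness

A model is fair in environment $\ell$ if $C_{\ell,i}(\theta)\le0$ for all $i\in[q]$. For a linear score $\langle\theta,x\rangle$ and a protected attribute $s\in\{-1,1\}$, the relaxed demographic parity constraint used in [1] is the pair

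$$c_\pm(\theta;z)=\pm\frac{(s+1)/2-\hat p_1}{\hat p_1(1-\hat p_1)}\,\langle\theta,x\rangle-\epsilon ,$$

where $\hat p_1$ is the group proportion. The model $\theta=0$ satisfies both with margin $\epsilon$.

In Theorem 3, $u_\ell$ minimizes $F_\ell$ among the models that are fair in $\ell$. Everywhere else, $u_\ell$ minimizes $F_\ell$ over $\Theta$, and any fixed known constraint is part of $\Theta$.

### 3.3 Fairness-Aware Online Learning

A schedule $\ell_1,\dots,\ell_T\in[m]$ is fixed in advance and hidden. A *visit* is a maximal run of equal values. Every visit has length at least $\tau\ge2$, and $m\le T$. Round $t$ proceeds as follows.

- **Step 1.** The learner chooses $\theta_t\in\Theta$.
- **Step 2.** It observes $z_t,z_t'\sim P_{\ell_t}$, independent of each other and of the past. Each may be a mini-batch.
- **Step 3.** It incurs regret $\mathcal E_{\ell_t}(\theta_t)$ and violations $[C_{\ell_t,i}(\theta_t)]_+$.

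The learner knows $m,\tau,T$ and the constants in the assumptions below.

## 4 Methodology

### 4.1 Settings and Problem Formulation

At each $\theta$, a sample $z$ supplies a vector $g=g(z,\theta)$ and a positive semidefinite matrix $H=H(z,\theta)$. They define the *local model*

$$\psi(z;\theta,u)=\langle g,u-\theta\rangle+(u-\theta)^\top H(u-\theta).$$

Typically $g$ is the gradient and $H$ is a lower estimate of curvature. We can write $\psi=\langle\omega(z,\theta),\hat u\rangle$, where

$$\omega=(\theta^\top H\theta-\langle g,\theta\rangle,\ g-2H\theta,\ H),\qquad \hat u=(1,u,u\otimes u).$$

These satisfy $\|\omega\|\le4(\|g\|+\|H\|_F)$ and $\|\hat u\|^2\le3$.

A *block with pattern* $\sigma\in[m]^N$ consists of independent samples $z_n,z'_n\sim P_{\sigma_n}$ for $n\in[N]$. A *block source* draws a hidden pattern from a distribution on at most $M$ patterns, and returns a block with that pattern. Write $\bar{\mathbb E}$ for expectation over one such block. Let $p_\ell$ be the probability of the constant pattern $(\ell,\dots,\ell)$, and let $\mathbb E_\ell$ also denote expectation given that pattern.

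The core problem is to use independent blocks to build a list that contains a good model for each $\ell$ with $p_\ell\ge p$.

### 4.2 Intervals

In the online problem we set

$$N=\lfloor\tau/2\rfloor,\qquad M=m^2N,\qquad p=1/(m\tau),$$

and cut time into consecutive blocks of $N$ rounds. A block meets at most two visits, so at most $M$ patterns occur. Blocks that straddle a change are kept, so no change has to be detected.

### 4.3 Learning Experts

**The predictor.** This subroutine maps a feature vector $\phi\in\mathbb R^M$ to a model. Its state is a collection of symmetric $M\times M$ matrices $A,U_1,\dots,U_d$, initially zero. It predicts

$$h(\phi)\in\arg\min_{\theta\in\Theta}\ \tfrac b2\|\theta\|^2+\langle v,\theta\rangle,\qquad b=\phi^\top A_+\phi,\quad v_i=\phi^\top U_i\phi, \tag{1}$$

with a fixed tie-breaking rule. After playing $\theta=h(\phi)$ and receiving $g$, it sets $\nu=-(b\theta+v)$ and $\tilde g=g+\|g\|\nu/\|\nu\|$, with $\tilde g=g$ if $\nu=0$. It then updates

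$$A\leftarrow A+\langle\tilde g,\theta\rangle\,\phi\phi^\top,\qquad U_i\leftarrow U_i+\tilde g_i\,\phi\phi^\top. \tag{2}$$

**Algorithm 1 (Consolidate).** Let $G$ be the moment bound of Assumption 1 below. Set

$$\delta=\frac1{20N},\qquad B=\frac M{p\delta},\qquad \xi=\frac{p\delta^3}2,$$

$$R=\Big\lceil\frac{16B^4G^2}{\delta^3}\Big\rceil,\qquad J=\Big\lceil\frac{12B^2G^2}{p^2\delta^3}\Big\rceil,\qquad K=\Big\lceil\frac{B^4(J+2)^2(4G)^4}{\xi^2\delta}\Big\rceil .$$

Start with the constant feature map $\phi_0=(1,0,\dots,0)\in\mathbb R^M$. For each stage $n=1,\dots,N$, write $\phi=\phi_{n-1}(z_1,\dots,z_{n-1})$ and do the following.

1. **Predict.** Run a new predictor on $R$ fresh blocks. On block $r$ it uses its current map $h_r$, plays $\theta_r=h_r(\phi)$, and receives $g(z_n,\theta_r)$. Store the maps $h_r$, and add all plays $\theta_r$ to the output list.

2. **Expand.** Let $\tilde z_1,\dots,\tilde z_J$ be the first samples of $J$ fresh blocks. With $\bar\omega(z,\phi)=\frac1R\sum_r\omega(z,h_r(\phi))$, define
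$$\Phi(z_1,\dots,z_n)=\phi\otimes\big(1,\ \bar\omega(z_n,\phi),\ \bar\omega(\tilde z_1,\phi),\dots,\bar\omega(\tilde z_J,\phi)\big).$$

3. **Estimate.** From $K$ fresh blocks, compute the empirical mean $\hat\Sigma$ of $\Phi(z)\Phi(z)^\top$ and the symmetrized empirical mean $\hat\Gamma$ of $\Phi(z)\Phi(z')^\top$.

4. **Compress.** Let $W=(\hat\Sigma+\delta I)^{-1/2}$. Let the columns of $V$ be orthonormal eigenvectors of $W\hat\Gamma W$ for its $M$ largest eigenvalues. Define $\phi_n$ as the projection of $V^\top W\Phi$ onto the ball of radius $B$.

### 4.4 An Efficient Algorithm: FairRecall

**Algorithm 2 (FairRecall).** Group the blocks into *phases* of $n_0=\max\{4s^2,m\tau\}$ blocks. Here $s$ is the total number of blocks requested by the calls to Algorithm 1 described below. At the end of each phase, make these calls, and answer each request with a uniformly random block of that phase. Add the resulting lists to a permanent *memory*. A phase adds at most $s$ points, so the memory never exceeds $T$ points.

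**Version A (exp-concave losses).** Call Algorithm 1 once per phase. Predictions are aggregated as for specialists [21]. The experts are the memory points and one arbitrary online algorithm $\mathcal A$ that plays in $\Theta$.

At every round, start a new copy of each expert with weight $1$, and play the weighted mean of all copies. Then multiply the weight of a copy that proposed $x$ by $\exp(\alpha[f(\theta_t;z_t)-f(x;z_t)])$.

**Version B (environment-specific constraints).** Let $\mathcal G$ be the set of probability vectors $(\lambda_0,\dots,\lambda_q)$ whose entries are multiples of $1/((q+1)N)$. For each $\lambda\in\mathcal G$, call Algorithm 1 on the loss $\lambda_0f+\sum_i\lambda_ic_i$, repeating $\lceil\log_4(4|\mathcal G|)\rceil$ times. Keep the default model $\theta^\circ$ of Assumption 3 as a separate memory entry.

At each round, estimate the means of $f$ and the $c_i$ at each memory point by intersecting confidence intervals [22]:

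- Start from $[-1,1]$.
- For $n=1,2,\dots$, intersect with the interval of radius $r_n=\sqrt{2L/n}$ around the average of the last $n$ rounds. Here $L=\ln(4(q+1)T^4)$.
- Stop when the start of the phase is reached, or just before the intersection becomes empty. Take any remaining point as the estimate.

Call the estimates $\hat f,\hat c_i$, and overwrite $\hat c_i(\theta^\circ)=-\epsilon$. Choose a distribution $\pi_t$ on the memory that minimizes $\mathbb E_\pi\hat f$ subject to $\mathbb E_\pi\hat c_i\le0$ for all $i$. Play the mean of $\pi_t$.

## 5 Analysis

**Assumption 1 (Local model).** There are $\gamma\in(0,1]$, $\zeta\ge0$ and $G\ge1$ such that, for all $\ell$ and all $\theta,u\in\Theta$:

- (a) $\mathbb E_\ell\psi\le F_\ell(u)-F_\ell(\theta)$;
- (b) $\gamma\,\mathbb E_\ell\psi^2\le\mathbb E_\ell[(u-\theta)^\top H(u-\theta)]+\zeta$;
- (c) $\gamma\,|\mathbb E_\ell\psi|\le1$;
- (d) $\mathbb E_\ell(\|g\|+\|H\|_F)^4\le G^4$.

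Conditions (a)–(c) do not depend on the choice of coordinates. The constant $G$ will affect only the polynomial costs.

**Assumption 2 (Exp-concave losses).** Each loss is differentiable and $\alpha$-exp-concave, with $0<\alpha\le1$. For all $\theta,u\in\Theta$, we have $|\langle\nabla f(\theta;z),u-\theta\rangle|\le1$ and $\|\nabla f(\theta;z)\|\le G_0$.

**Assumption 3 (Convex losses and constraints).** The functions $f,c_1,\dots,c_q$ are convex with values in $[-1,1]$, and $q$ is fixed. The subgradients $g$ of each satisfy $\mathbb E_\ell\langle g,u-\theta\rangle^2\le1$ and $\mathbb E_\ell\|g\|^4\le G^4$. A known model $\theta^\circ$ has $c_i(\theta^\circ;z)\le-\epsilon<0$ for all $i$ and $z$.

**Theorem 1.** Under Assumption 1, Algorithm 1 uses $\mathrm{poly}(d,M,N,G,1/p)$ blocks and time. For each $\ell$ with $p_\ell\ge p$, with probability at least $3/4$ its list contains a $\theta$ with

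$$\mathcal E_\ell(\theta)\le\zeta+\frac{2\ln(e/p_\ell)}{\gamma N}.$$

The union of $\lceil\log_4(1/(p\eta))\rceil$ independent runs therefore serves all such environments with probability at least $1-\eta$.

For the online results, call environment $\ell$ *memorized* in the following cases.

- In Version A, some memory point has $\mathcal E_\ell\le48\ln(em\tau)/(\alpha\tau)$.
- In Version B, some distribution $\pi^*$ on the memory has $\mathbb E_{\pi^*}\mathcal E_\ell\le\Delta$ and $\mathbb E_{\pi^*}C_{\ell,i}\le\Delta$ for all $i$, where $\Delta=5\sqrt{\ln(em\tau)/N}$.

A round is *covered* if its environment is memorized when the round begins.

**Theorem 2.** Under Assumption 2, Version A runs in polynomial time, apart from the time of $\mathcal A$, and has the following properties.

1. On every window and every data sequence, its total loss exceeds that of $\mathcal A$ by at most $\ln(2T^2)/\alpha$.
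2. In the setting of Section 3.3, let $I$ be a window inside one visit whose first round is covered. Given the past, the expected regret on $I$ is at most $\alpha^{-1}\big(\ln(2T^2)+48|I|\ln(em\tau)/\tau\big)$.
3. In the same setting,
$$\mathbb E\sum_{t=1}^T\mathcal E_{\ell_t}(\theta_t)\le O\Big(\frac{T\log T}{\alpha\tau}\Big)+\mathrm{poly}(d,m,\tau,G_0).$$

**Theorem 3.** Under Assumption 3, in the setting of Section 3.3, Version B runs in polynomial time. Let $\Lambda(I)=\sqrt{|I|(1+|I|/\tau)\log T}$. With probability at least $1-1/T$, for every window $I$ and every $i$,

$$\sum_{t\in I}[C_{\ell_t,i}(\theta_t)]_+\le O(\Lambda(I)),\qquad \sum_{t\in I,\ t\text{ covered}}[\mathcal E_{\ell_t}(\theta_t)]_+\le O(\Lambda(I)/\epsilon).$$

The expected number of uncovered rounds is at most $7T/\tau+\mathrm{poly}(d,m,\tau,G)$.

### 5.1 Proof of Theorem 1

The first lemma says that the predictor has small regret under every squared linear weighting of the rounds.

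**Lemma 1.** If the features given to the predictor satisfy $\|\phi^{(r)}\|\le B$, then for every unit vector $a$ and every $u\in\Theta$,

$$\sum_r\langle a,\phi^{(r)}\rangle^2\langle g_r,\theta_r-u\rangle\le4B^2\Big(\sum_r\|g_r\|^2\Big)^{1/2}.$$

*Proof.* Optimality in (1) gives $\langle\nu,\theta-u\rangle\ge0$, so $\langle g,\theta-u\rangle\le\langle\tilde g,\theta-u\rangle$. The left side is therefore at most

$$a^\top Aa-\sum_iu_i\,a^\top U_ia\le\sqrt{2\Omega},\qquad \Omega:=\|A_+\|_F^2+\sum_i\|U_i\|_F^2,$$

evaluated at the final state.

The number $\|A_+\|_F$ is the distance from $A$ to the negative semidefinite cone. Hence $\|(A+E)_+\|_F\le\|A_++E\|_F$ for symmetric $E$. One update (2) thus increases $\Omega$ by at most

$$2\langle\tilde g,b\theta+v\rangle+2B^4\|\tilde g\|^2 .$$

The first term equals $-2(\langle g,\nu\rangle+\|g\|\|\nu\|)\le0$. The second is at most $8B^4\|g\|^2$. Summing over the updates proves the claim. ∎

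The second lemma builds a multiplier from one sample. It has mean one in environment $\ell$, and excess risk in $\ell$ lowers its second moment.

**Lemma 2.** Fix $\ell$ and $\theta$. Define

$$X=\langle g(z,\theta),u_\ell-\theta\rangle,\qquad D=-\mathbb E_\ell\psi(\cdot;\theta,u_\ell),\qquad \chi=1-\tfrac\gamma2\big(\psi(z;\theta,u_\ell)+D\big).$$

Then $0\le\mathcal E_\ell(\theta)\le D\le1/\gamma$ and $\mathbb E_\ell\chi=1$. For every environment $j$,

$$\mathbb E_j\chi^2\le1-\gamma\,\mathbb E_jX-\tfrac\gamma2\big(\mathcal E_\ell(\theta)-\zeta\big).$$

*Proof.* The bounds on $D$ follow from (a) and (c), and $\mathbb E_\ell\chi=1$ holds by definition. Let $Q=\mathbb E_j[(u_\ell-\theta)^\top H(u_\ell-\theta)]\ge0$. Using (b) and $\gamma D^2\le D$,

$$\begin{aligned}\mathbb E_j\chi^2&\le1-\gamma(\mathbb E_jX+Q+D)+\tfrac{\gamma^2}2(\mathbb E_j\psi^2+D^2)\\&\le1-\gamma(\mathbb E_jX+Q+D)+\tfrac\gamma2(Q+\zeta+D).\end{aligned}$$

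Now use $Q\ge0$ and $D\ge\mathcal E_\ell(\theta)$. ∎

The third lemma shows that compression keeps the best detector of each frequent environment. Put $\Sigma=\bar{\mathbb E}\,\Phi(z)\Phi(z)^\top$ and $\Gamma=\bar{\mathbb E}\,\Phi(z)\Phi(z')^\top$.

**Lemma 3.** Suppose $\|\hat\Sigma-\Sigma\|\le\xi$ and $\|\hat\Gamma-\Gamma\|\le\xi$. Then $\bar{\mathbb E}\,\phi_n\phi_n^\top\preceq I$. Moreover, for each $\ell$ with $p_\ell\ge p$ and each $w\ne0$,

$$\|\mathbb E_\ell\phi_n\|\ge\frac{\mathbb E_\ell\langle w,\Phi\rangle}{\sqrt{\bar{\mathbb E}\langle w,\Phi\rangle^2+2\delta\|w\|^2}}-2\delta .$$

*Proof.* Since $\xi\le\delta$ and $\hat\Sigma\succeq0$, we have $\Sigma\preceq W^{-2}\preceq\Sigma+2\delta I$ and $\|W\|^2\le1/\delta$. So $\tilde\phi=V^\top W\Phi$ satisfies $\bar{\mathbb E}\,\tilde\phi\tilde\phi^\top\preceq I$. Projection onto the ball multiplies $\tilde\phi$ by a scalar in $[0,1]$, which proves the first claim.

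Let $\mu=\mathbb E_\ell\Phi$. By Cauchy–Schwarz, $\|W\mu\|$ is at least the fraction in the statement.

Given the pattern $\sigma$, the two views are independent and have the same mean $\mu_\sigma$. Hence

$$\Gamma=\sum_\sigma\Pr(\sigma)\,\mu_\sigma\mu_\sigma^\top .$$

This matrix has rank at most $M$ and dominates $p\,\mu\mu^\top$. By Weyl's inequality, eigenvalue number $M+1$ of $W\hat\Gamma W$ is at most $\xi/\delta$. For each unit vector $x$ orthogonal to the columns of $V$,

$$p\langle x,W\mu\rangle^2\le x^\top W\Gamma Wx\le2\xi/\delta=p\delta^2 .$$

Thus $\|\mathbb E_\ell\tilde\phi\|\ge\|W\mu\|-\delta$. Finally,

$$\mathbb E_\ell\|\tilde\phi-\phi_n\|\le\mathbb E_\ell\|\tilde\phi\|^2/B\le M/(pB)=\delta .$$

Combining the three bounds proves the second claim. ∎

*Proof of Theorem 1.* The algorithm uses $N(R+J+K)$ blocks. Evaluating $\phi_n$ takes one evaluation of $\phi_{n-1}$ and polynomially many further operations. The cost is therefore polynomial.

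Fix $\ell$ with $p_\ell\ge p$, and put $\rho=\ln(e/p_\ell)/N\ge20\delta$. By Lemma 2 every model has $\mathcal E_\ell\le1/\gamma$, so we may assume $\rho\le1/2$ and $\gamma\zeta\le1$.

The potential is $\kappa_n=\|\mathbb E_\ell\phi_n\|$, with $\kappa_0=1$. For every unit vector $a$ we have $p_\ell(\mathbb E_\ell\langle a,\phi_n\rangle)^2\le\bar{\mathbb E}\langle a,\phi_n\rangle^2$. Hence

$$\bar{\mathbb E}\,\phi_n\phi_n^\top\preceq I\quad\Longrightarrow\quad\kappa_n^2\le1/p_\ell. \tag{3}$$

*Step 1: detectors.* Consider stage $n$ and condition on the earlier stages. Choose a unit vector $a$ such that $\Psi=\langle a,\phi\rangle$ has $\mathbb E_\ell\Psi=\kappa_{n-1}$. Let $X_r,D_r,\chi_r$ be the quantities of Lemma 2 at $\theta=h_r(\phi)$ and $z=z_n$. Define the following functions of a block:

$$\Psi^*=\frac\Psi R\sum_r\chi_r,\qquad Y_r=\Psi^2\Big(\gamma X_r+\tfrac\gamma2\big(\mathcal E_\ell(h_r(\phi))-\zeta\big)-\rho\Big).$$

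Given the pattern, $z_n$ is independent of $\phi$. Lemma 2 and Jensen's inequality therefore give

$$\mathbb E_\ell\Psi^*=\kappa_{n-1},\qquad \bar{\mathbb E}(\Psi^*)^2\le(1-\rho)\,\bar{\mathbb E}\Psi^2-\frac1R\sum_r\bar{\mathbb E}Y_r. \tag{4}$$

We now approximate $\Psi^*$ by a linear function of $\Phi$. Let $\iota_i\in\{0,1\}$ indicate that $\tilde z_i$ came from a block with constant pattern $\ell$. Put

$$w=a\otimes\Big(1,\ -\frac\gamma2\hat u_\ell,\ \frac{\gamma\iota_1}{2p_\ell J}\hat u_\ell,\ \dots,\ \frac{\gamma\iota_J}{2p_\ell J}\hat u_\ell\Big),\qquad \Psi'=\langle w,\Phi\rangle .$$

The vector $w$ appears only in the analysis. Since $J\ge p^{-2}$, we have $\|w\|^2\le3$. Also $\Psi'-\Psi^*=\frac\gamma2\Psi\,Z(\phi)$, where

$$Z(\phi)=\frac1{p_\ell J}\sum_i\iota_i\langle\bar\omega(\tilde z_i,\phi),\hat u_\ell\rangle+\frac1R\sum_rD_r .$$

For fixed $\phi$, over the draw of the $\tilde z_i$, this has mean zero. By (d), its variance is at most $48G^2/(pJ)$.

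*Step 2: good events.* A hat on a term with index $r$ denotes its value on the $r$-th block of the Predict step. Each of the following events fails with probability at most $\delta$.

- **(E1)** $\frac1R\sum_r\widehat{\Psi^2X_r}\ge-\delta$. By Lemma 1 and Markov's inequality, failure has probability at most $16B^4G^2/(\delta^2R)$.
- **(E2)** $\frac1R\sum_r\bar{\mathbb E}Y_r\ge\frac1R\sum_r\hat Y_r-\delta$. The map $h_r$ depends only on earlier blocks, so the terms $\hat Y_r-\bar{\mathbb E}Y_r$ are martingale differences. Since $|Y_r|\le B^2(2\|g\|+1)$, their variances are at most $9B^4G^2$. Apply Chebyshev's inequality.
- **(E3)** $\bar{\mathbb E}(\Psi'-\Psi^*)^2\le p\delta^2$. The left side has expectation at most $12B^2G^2/(pJ)$. Apply Markov's inequality.
- **(E4), (E5)** The two hypotheses of Lemma 3. Averaging also over the $\tilde z_i$, condition (d) gives $\mathbb E\|\Phi\|^4\le B^4(J+2)^2(4G)^4$. Each estimate therefore has expected squared Frobenius error at most $\xi^2\delta$. Apply Markov's inequality.

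All five events hold in all stages with probability at least $1-5N\delta=3/4$.

*Step 3: growth.* Assume that they all hold. Suppose, for a contradiction, that every list element has $\mathcal E_\ell>\zeta+2\rho/\gamma$. We show by induction that

$$\kappa_n^2\ge e^{\rho-18\delta}\kappa_{n-1}^2\ge1 .$$

Every play is in the list, so $\hat Y_r\ge\gamma\widehat{\Psi^2X_r}$. By (E1) and (E2), $\frac1R\sum_r\bar{\mathbb E}Y_r\ge-2\delta$. We also have $\bar{\mathbb E}\Psi^2\le1$, directly for $n=1$ and by Lemma 3 for $n>1$. Then (4) gives

$$\bar{\mathbb E}(\Psi^*)^2\le1-\rho+2\delta\le1 .$$

By (E3), it follows that $\mathbb E_\ell\Psi'\ge\kappa_{n-1}-\delta$ and $\bar{\mathbb E}(\Psi')^2\le1-\rho+5\delta$. Lemma 3 and $\kappa_{n-1}\ge1$ now give

$$\kappa_n\ge\frac{\kappa_{n-1}-\delta}{\sqrt{1-\rho+11\delta}}-2\delta\ge\frac{(1-3\delta)\,\kappa_{n-1}}{\sqrt{1-\rho+11\delta}} .$$

Since $(1-3\delta)^2\ge e^{-7\delta}$ for $\delta\le1/20$, the induction step follows.

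Therefore $\kappa_N^2\ge e^{N\rho-0.9}>1/p_\ell$, which contradicts (3). ∎

### 5.2 Proofs of Theorems 2 and 3

**Lemma 4.** Suppose that the calls of one phase receive independent blocks from a source with $p_\ell\ge p$. Then their output memorizes $\ell$ with probability at least $3/4$.

*Proof. Version A.* Let $g=\nabla f(\theta;z)$ and $X=\langle g,u-\theta\rangle$. Concavity of $e^{-\alpha f}$ and $|\alpha X|\le1$ give

$$f(u;z)-f(\theta;z)\ge-\alpha^{-1}\ln(1-\alpha X)\ge X+\alpha X^2/4 .$$

Take $H=\frac\alpha4gg^\top$, so that $|\psi|\le\frac54|X|$. Then Assumption 1 holds with $\gamma=\alpha/8$, $\zeta=0$ and $G=(1+G_0)^2$. Apply Theorem 1 and use $N\ge\tau/3$.

*Version B.* For each $\lambda$, take $H=0$. By Minkowski's inequality, Assumption 1 holds for every $\gamma\in(0,1]$ with $\zeta=\gamma$. Put $\gamma_0=\sqrt{\ln(em\tau)/N}$. Theorem 1 with $\gamma=\gamma_0$ gives accuracy $3\gamma_0$, and this accuracy is trivial if $\gamma_0>1$. The repetitions make it hold for all $\lambda\in\mathcal G$ with probability at least $3/4$.

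For a list element $x$, define

$$y(x)=\big(F_\ell(x)-F_\ell(u_\ell),\ (C_{\ell,i}(x)-C_{\ell,i}(u_\ell))_{i\in[q]}\big)\in[-2,2]^{q+1}.$$

Every probability vector $\lambda$ is within $\ell_1$-distance $1/N$ of $\mathcal G$. Hence $\min_x\langle\lambda,y(x)\rangle\le3\gamma_0+2/N\le\Delta$. By the minimax theorem, some $\pi^*$ has $\mathbb E_{\pi^*}y\le\Delta$ in every coordinate. Since $C_{\ell,i}(u_\ell)\le0$, environment $\ell$ is memorized. ∎

**Lemma 5.** In both versions, the expected number of uncovered rounds is at most $7T/\tau+(2m+1)n_0N$.

*Proof.* Call $\ell$ *heavy* in a complete phase if at least $pn_0$ of its blocks have constant pattern $\ell$.

The $s$ sampled block indices are distinct except with probability $s^2/(2n_0)\le1/8$. When they are distinct, the sampled blocks can be coupled with independent blocks from the source that has the phase's pattern frequencies. By Lemma 4, a phase in which $\ell$ is heavy memorizes $\ell$ with probability at least $1/2$, independently of other phases. In expectation, at most two such phases begin with $\ell$ not memorized. These phases contribute at most $2mn_0N$ rounds in expectation. The final incomplete phase contributes at most $n_0N$.

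A run of $n\ge2N$ rounds contains at least $\lfloor n/N\rfloor-1\ge n/(3N)$ whole blocks. Only the first and last runs in a phase can be shorter than $2N$. So an environment that is not heavy occupies at most $3Npn_0+4N$ rounds of the phase. Summing over phases and environments gives at most $mT(3p+4/n_0)\le7T/\tau$. ∎

*Proof of Theorem 2.* By exp-concavity, a weight update never increases the total weight. At most $2T^2$ copies are started, so every weight is at most $2T^2$. Consider the copy of an expert started at the beginning of a window. Taking the logarithm of its weight bounds the regret to that expert on the window by $\ln(2T^2)/\alpha$. This proves part 1.

For part 2, apply the same bound to a memory point that witnesses memorization. This point is fixed by the past, so we may take conditional expectations.

For part 3, the covered rounds of each visit form a suffix whose start is determined by earlier data. Apply part 2 to these suffixes, of which there are at most $T/\tau$. Each uncovered round costs at most $1$, and Lemma 5 bounds their number. ∎

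*Proof of Theorem 3.* Let $n_t$ count the earlier rounds that lie in both the current visit and the current phase. Put $\beta_t=\min\{2,2r_{n_t}\}$, with $\beta_t=2$ if $n_t=0$.

The memory is fixed during a phase and is independent of that phase's samples. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every confidence interval with $n\le n_t$ contains its true mean. On this event all estimates are within $\beta_t$ of the truth, except that $\hat c_i(\theta^\circ)$ is an upper bound. Convexity then gives $C_{\ell_t,i}(\theta_t)\le\beta_t$.

In a covered round, mix $\pi^*$ with $\theta^\circ$, giving the latter weight $\lambda=\min\{1,(\Delta+\beta_t)/\epsilon\}$. This mixture satisfies the estimated constraints. Since $\epsilon\le1$,

$$\mathcal E_{\ell_t}(\theta_t)\le\Delta+2\lambda+2\beta_t\le4(\Delta+\beta_t)/\epsilon .$$

Visit and phase boundaries cut $I$ into at most $2|I|/\tau+3$ pieces. On a piece of length $n$, the $\beta_t$ sum to $O(\sqrt{nL})$. By Cauchy–Schwarz, $\sum_{t\in I}\beta_t=O(\Lambda(I))$. Also $|I|\Delta=O(\Lambda(I))$. This proves both bounds, and Lemma 5 gives the last claim. ∎

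### 5.3 Discussion for Upper Bounds

The table compares guarantees for exp-concave losses when visits have length $\Theta(\tau)$. It suppresses the dependence on $\alpha$ and $G_0$.

| Method | Losses | Time | Cost per visit | One-time cost |
|---|---|---|---|---|
| Adaptive regret [4] | Adversarial | Polynomial | $O(d\log T)$ | None |
| Mixing past posteriors [7] on a grid | Adversarial | Exponential in $d$ | $O(\log T)$ | $O(md\log T)$ |
| Theorem 2 | Stochastic | Polynomial | $O(\log T)$ | $\mathrm{poly}(d,m,\tau)$ |

A logarithmic cost per visit is necessary, and restarting cannot achieve it.

**Proposition 1.** Let $1\le b\le\min\{d,\tau\}$ and $m=2^b$. Every learner has expected regret at least $\lfloor T/\tau\rfloor\,b/64$ on some instance satisfying Assumption 2 with $\alpha=1$. If $\tau\ge d$, a learner that is restarted at every change pays at least $d/64$ in expectation on every visit to some fixed environment.

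*Proof.* Before rescaling, let $\Theta=[-1,1]^d$. Environment $u\in\{\pm1\}^b$ draws $i$ uniformly from $[b]$ and gives the loss $(\theta_i-u_i)^2/8$. Choose $u$ uniformly and independently for each stretch of $\tau$ rounds, with the last stretch absorbing any remainder.

In each of the first $\lceil b/4\rceil$ rounds of a stretch, at least half of the $b$ signs are still unseen. The expected regret in such a round is at least $1/16$. Averaging over schedules proves the first claim. For the second, take $b=d$ and average over $u$ for a single visit. ∎

Theorem 1 also applies to two standard mixture problems. Neither needs any separation between components.

**Corollary 1.** In each setting below there are $m$ components, each of weight at least $p$. The stated list can be computed in polynomial time, with success probability at least $0.99$.

1. *Mixed linear regression.* Each task has $2N$ samples $(x,y)$ from one component. Suppose that, for some $C\ge1$, every component satisfies $\mathbb E\langle x,v\rangle^4\le C(\mathbb E\langle x,v\rangle^2)^2$ for all $v$, and $\mathbb E(\langle x,\theta\rangle-y)^4\le C$ for all $\theta\in\Theta$. Suppose also that $\mathbb E(\|x\|+|y|)^8\le S$. Then $\mathrm{poly}(d,N,S,1/p)$ tasks give a list with excess square loss at most $8C\ln(e/p)/N$ for each component.

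2. *Spherical Gaussians.* The components are $\mathcal N(\mu_\ell,I)$ with $\|\mu_\ell\|\le r$, where $r\ge1$. Then $\mathrm{poly}(d,r,1/p)$ single observations give a list with a point within $7\sqrt{\ln(e/p)}$ of each mean.

*Proof.* In both cases take $M=m$ and $\psi=f(u;z)-f(\theta;z)$. Condition (a) holds with equality, and (d) holds with a polynomial $G$.

For part 1, $H=xx^\top$ and $\psi=2\langle x,u-\theta\rangle(\langle x,\frac{u+\theta}2\rangle-y)$. Cauchy–Schwarz gives $\mathbb E\psi^2\le4C\,\mathbb E\langle x,u-\theta\rangle^2$. Also $|\mathbb E\psi|\le\sqrt C$. So we may take $\gamma=1/(4C)$ and $\zeta=0$.

For part 2, let $N=\lceil r^2\rceil$ and $n=2N$. Given an observation $x$, draw standard Gaussian vectors $v_1,\dots,v_n$ with average $\bar v$. The vectors $z_t=x+\sqrt n\,(v_t-\bar v)$ are independent with law $\mathcal N(\mu_\ell,nI)$.

Use $f=\|\theta-z\|^2/(2n)$ and $H=I/(2n)$ on the ball of radius $r$. Then $\mathbb E\psi^2\le3\|u-\theta\|^2/n$ and $|\mathbb E\psi|\le2$, so we may take $\gamma=1/6$ and $\zeta=0$. Theorem 1 gives $\|\theta-\mu_\ell\|^2\le48\ln(e/p)$. ∎

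For comparison with part 2, Liu and Li [15] cluster at separation $(\log m)^{1/2+c}$ for any fixed $c>0$. Diakonikolas and Kane [16] reach the scale $\sqrt{\log m}$ under further restrictions on the positions of the means. Part 2 reaches that scale for arbitrary means of polynomially bounded norm, although it returns a list and not a clustering.

**Complexity.** The work at the end of a phase is polynomial in $d,m,\tau$ and the gradient bound, and does not depend on $T$. Each ordinary round is polynomial in $d$ and $T$. In Version B the degree of the polynomial grows with the number of constraints $q$.

## 6 Conclusion

When finitely many stochastic environments recur, an online meta-learner can avoid paying for the dimension at every change, and it can do so in polynomial time. It does not need to be told when a change occurs or which environment has returned. The same memory supports a fixed number of fairness constraints that differ between environments.

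The online guarantees need a schedule fixed in advance, a minimum visit length and two samples per round. They improve on restarting only once the horizon exceeds a large polynomial. This paper leaves open whether the one-time cost can be made logarithmic in $\tau$, and whether a similar guarantee holds in polynomial time for adversarial losses.
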